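\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Exact Inference in Polynomial Time\\ on Every Graph Whose Labels Can Be Recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic model of structured prediction, the vertices of a known graph carry hidden binary labels, and each edge reports, with independent noise, whether its endpoints agree. MAP inference in this model is NP-hard. Efficient recovery guarantees have relied on planarity, lattice structure, expansion, or direct observations of the vertices.

We show that none of these is needed. Suppose that, at some constant noise level, every vertex can be classified better than chance by some estimator, however slow. Then at a smaller constant noise level the exact MAP labeling can be computed in polynomial time, with high probability, from the edge observations alone. The graph is otherwise arbitrary. We also determine the optimal error on every such graph, up to a constant factor in the noise, and show that the algorithm attains it.
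\end{abstract}

\section{Introduction}

Structured prediction systems label many variables at once by maximizing a sum of pairwise scores. The maximization is NP-hard, yet in practice it is seldom the obstacle to accuracy. Globerson, Roughgarden, Sontag and Yildirim~\cite{GRSY} proposed a model in which to study this. Binary labels sit on the vertices of a graph $G$, and the product of the two labels on each edge is observed with error probability $p$. They proved that on a grid with $N$ vertices, maximizing agreement with the edge observations gives the optimal Hamming error $\Theta(p^2N)$.

Their proof of accuracy uses little more than a bound on the number of small cuts, and they gave similar guarantees for expanders and for graphs with a large minimum cut. Their algorithm, however, is efficient only on planar graphs. This leaves open the question behind their work: are there graphs on which the labels can be recovered, but not efficiently?

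We show that there are none, provided that recovery is required at every vertex and that one constant noise level may be traded for another. Call a graph \emph{robust} if, after a small constant fraction of its edges is deleted at random, every two vertices remain connected with constant probability. Robustness is necessary for recovering every label with a constant advantage. Our main result (Theorem~\ref{t:main}) is a polynomial-time algorithm that computes the exact MAP labeling of any robust graph at small constant noise. Its error is optimal for every pair of vertices, up to a constant factor in $p$ (Theorem~\ref{t:error}).

The difficulty is that different graphs call for incompatible methods. On a grid, errors are corrected locally along short cycles, and averaging over long paths fails. On an expander of large girth there are no short cycles, and a global computation is needed. A general graph can alternate between these behaviors at many scales, so losing a constant factor in the noise at each scale is fatal. Our algorithm maintains a partition of the graph together with the \emph{exact} optimum of each part. Rough statistical estimates serve only to merge parts, and exactness is restored after every merge. Hence no loss accumulates.

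\section{Related Work}

{\bf Approximate Recovery:} Foster, Reichman and Sridharan~\cite{FRS} extended~\cite{GRSY} to all connected graphs, using noisy observations of the individual vertices with a constant advantage. Such observations make even a path recoverable. Without them, information has to be carried across the whole graph. This was done for the lattices $\mathbb Z^d$ by Abbe et al.~\cite{AMMSS}; see also~\cite{EA}. On expanders of constant expansion, rounding the Max-Cut relaxation gives small error. Abbe and Boix-Adser\`a~\cite{AB} and Polyanskiy and Wu~\cite{PW} use percolation to prove impossibility results on general graphs. We know of no earlier efficient algorithm for all robust graphs, even for approximate recovery.

{\bf Exact Recovery and Correlation Clustering:} Semidefinite programs recover all labels on well-connected graphs of at least logarithmic degree~\cite{ABBS,BH}. For arbitrary graphs with random noise, the guarantees of~\cite{MMV,GHKM} lose $N\,\mathrm{polylog}\,N$ edges, and so say nothing about sparse graphs. In the worst case our problem is Min-UnCut, for which a recent preprint~\cite{OAI} shows that every constant-factor approximation is NP-hard.

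{\bf Percolation:} Easo, Severo and Tassion~\cite{EST} proved that uniform percolation forces an exponential bound on the number of minimal cuts. Lemma~\ref{l:count} is their argument on a finite graph. Lemma~\ref{l:iso} is a finite form of the Benjamini--Schramm conjecture on isoperimetric dimension, which was proved in 2026; see~\cite{HST} and the references there. We claim no novelty for these two lemmas.

{\bf Techniques:} Merging and splitting well-linked sets under a potential comes from routing~\cite{Racke,Chuzhoy}, as does grouping along a spanning tree~\cite{CKS}. Updating an optimum one edge at a time resembles iterative compression~\cite{RSV}. We also use expander decomposition~\cite{KVV}, combined with a semidefinite program as in~\cite{GHKM}; a dyadic union bound~\cite{FKS}; averages over paths~\cite{BPP,AMMSS}; linear and recursive-majority estimators on trees~\cite{EKPS,Mossel}; the removal of exceptional vertices~\cite{AK}; and reverse hypercontractivity~\cite{MOS}.

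\section{Preliminaries}

Throughout, $G=(V,E)$ is connected, with $N$ vertices and $m$ edges. Parallel edges are allowed. Logarithms are to base 2, and $\ell=\lceil\log 2m\rceil$.

{\bf The Generative Model and Hamming Error:} The ground truth $Y\in\{\pm1\}^V$ is arbitrary. Each edge $uv$ is independently \emph{bad} with a known probability $p$. We observe $X_{uv}=-Y_uY_v$ on bad edges and $X_{uv}=Y_uY_v$ on the others. Since $Y$ and $-Y$ are indistinguishable, the error of a labeling is its Hamming distance to the nearer of the two.

{\bf The MAP Estimator:} A labeling $\sigma$ \emph{violates} $uv$ if $\sigma_u\sigma_v\ne X_{uv}$. A MAP labeling violates as few edges as possible. To break ties, we charge $1+2^{-i}$ for violating the $i$th edge. The cheapest labeling, which we call the \emph{optimum}, is a MAP labeling and is unique up to sign.

Let $\delta(S)$ be the set of edges leaving $S$. This cut is a \emph{bond} if both of its sides are connected. Every cut is a disjoint union of bonds. The \emph{wall} of $\sigma$ is the cut $\delta(\{v:\sigma_v\ne Y_v\})$. The violated edges are the symmetric difference of the wall and the bad edges, so the wall of the optimum depends only on the noise. Call a bond \emph{bad} if at least half of its edges are bad. For a bond of size $k$ this has probability at most $2^kp^{\lceil k/2\rceil}$. Every bond contained in the wall of the optimum is bad, since otherwise removing it would lower the cost. This is the Flipping Lemma of~\cite{GRSY}.

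{\bf Robust Graphs:} The following is our only assumption.

\begin{definition}[Robustness]
Let $0<a\le 1/2$. A graph is \emph{$a$-robust} if, when each edge is deleted independently with probability $a$, every two vertices remain connected with probability at least $a$.
\end{definition}

A long path is a non-example. Adding edges preserves robustness. The next two lemmas are proved in Appendix~\ref{a:count}.

\begin{lemma}\label{l:count}
For every $a$ there is $z\in(0,1)$ such that every $a$-robust graph satisfies
\begin{equation}\label{e:peierls}
\sum_{\text{bonds $K$ separating $u$ from $v$}}z^{|K|}\le1\qquad\text{for all }u\ne v.
\end{equation}
Its bonds of size at most $k$ can be listed in time $z^{-k}m^{O(1)}$, with failure probability $2^{-m}$. Conversely, \eqref{e:peierls} implies that the graph is $(z/2)$-robust.
\end{lemma}

\begin{lemma}\label{l:iso}
Suppose that a connected graph has at most $m$ edges, and that every cut of size $j\le\ell$ has a side with at most $\kappa j^\kappa$ vertices. Then the graph is $a$-robust for some $a$ depending only on $\kappa$.
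\end{lemma}

\section{Optimal Recovery in Robust Graphs}

This section proves our main result and then derives matching bounds on the error.

\begin{theorem}\label{t:main}
For every $a$ there are $p_0>0$ and a randomized polynomial-time algorithm that, for every $a$-robust graph, every ground truth and every $p\le p_0$, returns a MAP labeling with probability at least $1-m^{-3}$.
\end{theorem}

We fix the absolute constants
\[
\gamma=10^{-3},\quad \beta=10^{-6},\quad \rho_0=\tfrac12,\quad \rho_{i+1}=\beta^2\rho_i/64,\quad \eta=\rho_2/2.
\]
Constants written $C$, $c$ or $O(\cdot)$ depend only on $a$. We take an auxiliary noise level $p_1$ small in terms of all of them, and set $\eps=2\sqrt{p_1}$ and $p_0=p_1^4/2$. We assume that $m$ is large, since otherwise exhaustive search suffices. Until the end of the proof we assume $p=p_0$.

\subsection{The Algorithm}

The \emph{outer edges} of $S\subseteq V$ are those of $\delta(S)$. The \emph{light side} of a bond of $G[S]$ is the side that meets fewer outer edges, with ties broken arbitrarily. We call $S$ a \emph{cluster} if $G[S]$ is $a_1$-robust, with $a_1$ from Lemma~\ref{l:linked}, and the light side of each of its bonds of size $j\le\ell$ meets fewer than $(4j/\eta)^2$ outer edges. The potential of a partition $\mathcal P$ of $V$ is
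\[
\Psi(\mathcal P)=\#\{\text{edges between different parts}\}-\sum_{S\in\mathcal P}\pi(|\delta(S)|),\qquad \pi(k)=\min\{\eta\sqrt k,\,4\ell\}.
\]
The function $\pi$ is nondecreasing, concave and subadditive, and $0\le\Psi\le m$. To \emph{merge} a set is to remove it from the existing parts and make it a part of its own.

\begin{algorithm}[h]
\caption{Exact inference on a robust graph}
\begin{algorithmic}
\STATE $\mathcal P\leftarrow$ the partition into single vertices
\WHILE{$\mathcal P$ has more than one part}
\STATE merge a set that lowers $\Psi$ by at least $1/2$
\STATE split the changed parts into clusters without raising $\Psi$
\STATE compute the optimum of each new cluster from the optima of the old ones
\ENDWHILE
\RETURN the optimum of the remaining cluster
\end{algorithmic}
\end{algorithm}

There are at most $2m$ iterations. The partitions are chosen without looking at the observations.

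\subsection{Splitting into Clusters}

We first describe how errors inside a part reach its outer edges. Consider disjoint connected proper subsets of $V$, called parts. A \emph{flaw} is either an edge between two parts or a bond of one part, and its size $|\phi|$ is its number of edges. An edge flaw \emph{covers} itself. A bond covers the vertices of its light side and the outer edges at those vertices.

If the cut of a $\pm1$ function on a part is written as a disjoint union of bonds, then the function is a constant with one sign change on each light side. In particular, it equals that constant on all uncovered vertices. A bond that covers $v$ separates $v$ from at least half of the outer edges. So if the parts satisfy~\eqref{e:peierls}, then for every vertex $v$ and edge $e$,
\begin{equation}\label{e:flaws}
\sum_{\phi\text{ covers }v}z^{|\phi|}\le2,\qquad \sum_{\phi\text{ covers }e}z^{|\phi|}\le5.
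\end{equation}

The next lemma is where the robustness of $G$ is passed down to its subgraphs.

\begin{lemma}\label{l:linked}
There is $a_1=a_1(a)>0$ such that $G[S]$ is $a_1$-robust whenever it is connected and each of its cuts of size $j\le\ell$ has a side meeting at most $48j^3/\eta^2$ outer edges.
\end{lemma}

\begin{proof}
We may assume $S\ne V$. Partition $S$ into pieces $Q$ so as to minimize $\sum_Q|\delta(Q)|^2$. Suppose that a cut of size $j$ in a piece divides its outer edges into $b\le b'$. If $b>3j$ then $(b+j)^2+(b'+j)^2<(b+b')^2$, contrary to minimality. So the pieces are connected, and each flaw $\phi$ of this partition covers at most $3|\phi|$ edges.

Let $K$ be a bond of $G[Q]$ with light side $U$. The component of $G-U$ that contains $Q\setminus U$ is bounded by a bond of $G$. That bond has size at most $4|K|$ and meets $G[Q]$ exactly in $K$. Hence the pieces satisfy~\eqref{e:peierls} with $z^4$ in place of $z$.

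By minimality again, a union $U$ of pieces consists of at most $|\delta(U)|^2$ pieces. So Lemma~\ref{l:iso} applies to the graph obtained from $G[S]$ by contracting the pieces. Choose $z'$ so that this graph and all pieces satisfy~\eqref{e:peierls}.

Now delete each edge with probability $a_1<z'$. Suppose that all edges of some cut of $G[S]$ separating $u$ from $v$ are deleted. On each piece, replace the $\pm1$ function of this cut by its constant. Then either a deleted flaw covers $u$ or $v$, or some bond $K$ of the contracted graph separates their pieces and is covered by disjoint deleted flaws. In a minimal such cover, each flaw covers its own edge of $K$, and the total size is at least $|K|/3$. By~\eqref{e:flaws}, the probability that $u$ and $v$ are disconnected is at most
\[
4a_1/z'+\sum_K\big(6(a_1/z')^{1/3}\big)^{|K|},
\]
which is below $1/2$ for small $a_1$.
\end{proof}

\begin{lemma}\label{l:split}
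Any part can be split into clusters in polynomial time without raising $\Psi$.
\end{lemma}

\begin{proof}
Splitting into connected components does not raise $\Psi$. Neither does splitting along a cut of size $j\le\ell$ whose sides meet $b'\ge b\ge g:=(4j/\eta)^2$ outer edges, because $\Psi$ then changes by at most
\[
j+\pi(b+b')-\pi(b)-\pi(b')\le j-(2-\sqrt2)\pi(b)<0.
\]
To find such cuts, fix $j$. There is nothing to do if the part has fewer than $g$ outer edges. Otherwise, cut a spanning tree from the leaves up to divide the outer edges into groups of between $g$ and $3g$ edges, spanned by edge-disjoint subtrees. If a minimum cut between two groups has size at most $j$, split along it.

Suppose this fails for every $j\le\ell$. A cut of size $j$ divides at most $j$ groups, and one of its sides contains no whole group. That side meets at most $3gj$ outer edges, so the part is $a_1$-robust by Lemma~\ref{l:linked}. We can now list its bonds of size at most $\ell$. Either the part is a cluster, or we split along one of these bonds and start again.
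\end{proof}

\subsection{Transferring an Optimum}

The next lemma restores exactness after a merge. Call a cut \emph{$L$-tame} if it is a disjoint union of bonds of size at most $L$.

\begin{lemma}[Transfer Lemma]\label{l:transfer}
Let $\Gamma$ and $\Gamma'$ be $\Omega(1)$-robust graphs with $O(m)$ edges, each with its own observations. Suppose that $V(\Gamma')\subseteq V(\Gamma)$, that the ground truths agree, and that $L\ge20$. In time $C^Lm^{O(1)}$ one can list, from the graphs alone, a family of \emph{test sets} of at most $3L$ edges of $E(\Gamma)\sqcup E(\Gamma')$ each, with the following property. If the walls of both optima are $L$-tame and every test set has fewer than $L/5$ bad edges, then the optimum of $\Gamma'$ can be computed from that of $\Gamma$ in the same time.
\end{lemma}

\begin{proof}
Start with a copy of $\Gamma$, and attach each vertex of $\Gamma'$ to its copy by a noiseless edge. Add the edges of $\Gamma'$ one at a time, and then delete all but one of the noiseless edges one at a time. Every graph in this sequence contains the first or the last as a spanning subgraph, so all are $\Omega(1)$-robust.

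In each of these graphs, consider the families of bonds that are connected under sharing an edge, use each edge at most twice, and have at most $3L$ edges in their union. These unions, without the noiseless edges, are the test sets. An edge lies in at most $z^{-k}$ bonds of size $k$. So exploring a family from one edge lists all of them in time $C^Lm^{O(1)}$.

Identify labelings with their walls. We track the cheapest $2L$-tame cut along the sequence. Its bonds are bad and are test sets, so it is in fact $L$-tame. In the first and last graphs it is the optimum, by hypothesis.

Consider consecutive graphs $H$ and $H+e$, in either order. Let $W_0$ and $W_1$ be their cheapest $2L$-tame cuts, both viewed as cuts of $H+e$. Every $2L$-tame cut of $H+e$ restricts to a $2L$-tame cut of $H$. Also, $W_0$ is $2L$-tame in $H+e$: pair up those of its bonds that separate the ends of $e$, and add $e$ to the one left over, if any. Thus $W_0$ and $W_1$ both minimize over the $2L$-tame cuts of $H+e$, for costs that differ only on $e$. Each is therefore a disjoint union of bonds of $H+e$ in which at least half of the edges are bad or equal to $e$. These bonds have size at most $L$. We make two observations.

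First, $W_0\sd W_1$ is $L$-tame. To see this, join bonds of $W_0$ and $W_1$ that share an edge. If some connected family had more than $L$ edges in its union, then one would have between $L$ and $2L$. It would be a test set with at least $L/4-1\ge L/5$ bad edges.

Second, $W_i\sd J$ is $2L$-tame for every bond $J$ of size at most $L$. Indeed, the bonds of $W_i$ that meet $J$ have total size at most $L$. Otherwise some of them, together with $J$, would form a test set with at least $L/2-1$ bad edges.

Write $W_0\sd W_1$ as a disjoint union of bonds of size at most $L$. If one of these bonds avoided $e$, flipping it would change the costs of $W_0$ and $W_1$ by opposite nonzero amounts. By the second observation, this contradicts the minimality of one of them. So $W_0$ and $W_1$ differ by at most one such bond. We pass from either to the other by trying every bond of size at most $L$ and keeping the cheapest labeling. All these candidates are $2L$-tame, so none beats the one we seek.
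\end{proof}

Suppose that in each of $\Gamma$ and $\Gamma'$ the edges are bad independently with probability at most $p_1$. The two graphs may be correlated. By a union bound over test sets and bonds, the hypotheses then fail with probability at most
\begin{equation}\label{e:transfer}
m^{O(1)}\big(Cp_1^{1/10}\big)^L\le2^{-10L}\qquad\text{for }L\ge\ell.
\end{equation}

{\bf Small Merges:} A merge is \emph{small} if it touches $O(\ell)$ clusters. For a small merge, let $\Gamma$ consist of these clusters and a new root, joined by one edge to each. Try all $m^{O(1)}$ observations on the root edges. One choice is noiseless. The root edges are bridges, so the optimum of $\Gamma$ is known for every choice. Transfer it to each new cluster with $L=\ell$, and keep the cheapest result. This fails with probability at most $m^{-8}$.

\subsection{Choosing a Merge}

Contract the current clusters, and denote them by $x,y,\dots$. A subgraph of the contracted graph has \emph{volume} $\sum_x|\delta(x)|$, summed over its clusters. It is \emph{$\rho$-dense} if it is nonempty and its number of edges is at least $\rho$ times its volume. Merging a $\rho_2$-dense subgraph with $k$ edges lowers $\Psi$ by at least $k-\eta k/\rho_2\ge1/2$.

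Given a large parameter $n\le2m$, set $D=\log^6n$ and $\tau=\log^{-500}n$. Call $x$ a \emph{hub} if $|\delta(x)|>D$.

\begin{lemma}\label{l:choose}
Given a $\rho_i$-dense subgraph of volume at most $n$, with $i\in\{0,1\}$, one can find in polynomial time either a $\rho_{i+1}$-dense subgraph of volume $\log^{O(1)}n$, or a connected subgraph $A$ with degrees $d_x\ge\rho_i|\delta(x)|/8$ and spectral gap $\Omega(\log^{-2}n)$ such that one of the following holds:
\begin{itemize}
\item[(a)] every edge of $A$ meets a hub;
\item[(b)] $A$ has no hubs, and its random walk satisfies $P^j(x,y)\le\beta^j\sqrt{d_y/d_x}+\tau$ for all $x,y$ and all $j\le j_0:=\lceil500\log\log n\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
Keep either the edges that meet a hub or those that do not, whichever are more numerous. In the latter case discard the hubs. Repeatedly delete any cluster of degree below $\rho_i|\delta(x)|/8$, and cut any component whose gap is below $\lambda=\rho_i^2/(128\log^2n)$ using Cheeger's inequality. Such a cut has at most $\sqrt{2\lambda}$ edges per unit volume of its smaller side, and a cluster is on the smaller side at most $\log n$ times. So each of the two operations removes at most an eighth of the original edges in total. Let $A$ be a surviving component.

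Suppose $A$ has no hubs. For each $x$, let $Z$ be the set of $y$ with $P^j(x,y)\ge\tau/(Dj_0)$ for some $j\le j_0$. Its volume is $\log^{O(1)}n$. Repeatedly remove from $Z$ any $y$ with at most $\beta^2d_y/4$ edges to the remaining clusters. If something remains, it is $\rho_{i+1}$-dense.

Otherwise, orient each edge inside $Z$ away from the end removed first. For every vector $f$ on $Z$,
\[
\sum_{y\to y'}2|f_yf_{y'}|\le\sum_{y\to y'}\Big(\frac2\beta f_y^2+\frac\beta2f_{y'}^2\Big)\le\beta\sum_yd_yf_y^2.
\]
So walks that stay in $Z$ contribute at most $\beta^j\sqrt{d_y/d_x}$ to $P^j(x,y)$. By reversibility, the column sums of every power of $P$ are at most $D$. So walks that are outside $Z$ at a given time contribute at most $\tau/j_0$. This proves~(b).
\end{proof}

Apply the lemma to the whole contracted graph, with $i=0$ and $n=2m$. If it returns a dense subgraph, apply it again with $i=1$ and $n=\log^{O(1)}m$. If it again returns a dense subgraph, that subgraph has $(\log\log m)^{O(1)}\le\ell$ clusters, and we make a small merge. It remains to treat cases (a) and (b), where there may be too many signs to guess.

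\subsection{Estimating the Signs of the Clusters}\label{s:signs}

From $X$ we can generate four independent observations $X^0,\dots,X^3$ of noise $p_1$. Let $\nu$ be the law of four independent signs, each negative with probability $p_1$. Multiply each $X_e$ by an independent vector $\zeta\in\{\pm1\}^4$, drawn with probability
\begin{equation}\label{e:copies}
\frac{(1-p_0)\nu(\zeta)-p_0\nu(-\zeta)}{1-2p_0}>0.
\end{equation}
The resulting noise has law $\nu$. For now, assume that we have the optimum $\sigma^i$ of each cluster under each copy. For an edge $e=uv$ between clusters, put $\widetilde X^i_e=X^i_e\sigma^i_u\sigma^i_v$.

Decompose the wall of $\sigma^0$ in each cluster into bonds. These bonds, and the edges between clusters that are bad in copy 0, are the \emph{present} flaws. From now on, ``covered'' means covered by a present flaw unless another flaw is named. Each cluster has a sign $t_x$ such that $\sigma^0=t_xY$ on its uncovered vertices. Thus $\widetilde X^0_e=t_xt_y$ on every uncovered edge between $x$ and $y$. Our goal is to estimate $t$.

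Present flaws are disjoint, and a given family of flaws is present with probability at most $\prod\eps^{|\phi|}$. With probability $1-o(1)$ none has size above $\ell$. We assume this below, and ignore larger flaws.

\begin{lemma}\label{l:conc}
Give the edges weights $w_e\ge0$, and let $w(\phi)$ be the weight that $\phi$ covers. For $b\ge\gamma w(E)/2$, the sum of $w(\phi)$ over the present flaws with $w(\phi)\le|\phi|$ is at least $b$ with probability at most $\eps^{b/4}$.
\end{lemma}

\begin{proof}
Call the sum $\Sigma$, and let $e^\theta=\eps^{-1/2}$. Expand $\prod(1+(e^{\theta w(\phi)}-1))$ and use~\eqref{e:flaws} to get
\[
\E e^{\theta\Sigma}\le\exp\Big(\sum_\phi\eps^{|\phi|}\,\theta w(\phi)\,e^{\theta|\phi|}\Big)\le\exp\big(5\theta\sqrt\eps\,w(E)/z\big)\le e^{\theta b/2}.
\]
Now apply Markov's inequality.
\end{proof}

{\bf Analysis with Hubs:} In case (a) the degrees are large enough for exact recovery.

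\begin{lemma}\label{l:hubs}
In case (a), with probability $1-o(1)$ one can compute the signs $t_x$ of all hubs of $A$, up to a common sign.
\end{lemma}

\begin{proof}
Form a weighted graph on the hubs. Keep each edge between hubs with weight 1. For each other cluster $x$ and each pair of its edges, join their far ends by an edge of weight $1/d_x$, labeled with the product of the two values of $\widetilde X^0$. Let $Q$ be the Laplacian form of this graph, and let $Q'$ be the part that comes from edges using a covered edge.

The form $Q$ is that of $A$, minimized over the values at non-hubs. So $Q(f)=\Omega(D/\log^2n)=\Omega(\log^4n)$ for unit vectors $f$ of mean zero. We claim that, with probability $1-o(1)$, all unit vectors satisfy
\begin{equation}\label{e:thin}
Q'(f)\le18\gamma Q(f)+O(\log^3n).
\end{equation}
It suffices to treat vectors of norm at most 1 whose entries are multiples of $n^{-2}$. By~\eqref{e:flaws}, we may assume that no present flaw of size above $\log n$ covers an edge of $A$.

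An edge $xy$ has level $i$ if $\max(|f_x|,|f_y|)\in(2^{-i-1},2^{-i}]$. Let $f^i$ be $f$ with the entries of magnitude at most $2^{-i-2}$ set to zero. There are $n^{O(4^i)}$ possible vectors $f^i$. On edges of level $i$, passing from $f$ to $f^i$ multiplies the energy by a factor between $4/9$ and $4$.

Weight each edge of $A$ by the energy, under $f^i$, of the level-$i$ edges that use it. This weight is at most $4^{1-i}$, and a flaw covers $O(|\phi|\log n)$ edges. So after scaling by $c4^i/\log n$ we can apply Lemma~\ref{l:conc} with $b=\gamma w(E)+4^i\log n$. Its bound permits a union over all $i$ and all $f^i$. Undoing the scaling, the covered energy at level $i$ is at most $2\gamma$ times the total energy at that level, plus $O(\log^2n)$. Summing over the $O(\log n)$ levels gives~\eqref{e:thin}. Hence $Q'\le Q/4$.

Now minimize the weighted sum of $\|\mathbf v_x-\widetilde X^0_{xy}\mathbf v_y\|^2$ over unit vectors $\mathbf v_x$. In terms of $\mathbf u_x=t_x\mathbf v_x$, the objective of this semidefinite program is a constant plus $Q(\mathbf u)-2Q'(\mathbf u)\ge Q(\mathbf u)/2$. So in any solution within 1 of the minimum, all $\mathbf u_x$ are within $o(1)$ of each other. Then $t_xt_y$ is the sign of $\langle\mathbf v_x,\mathbf v_y\rangle$.
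\end{proof}

{\bf Analysis without Hubs:} In case (b) the graph $A$ looks like a tree to a short random walk. We estimate each sign from the leaves of a random tree, and compare the leaves of different trees along long walks.

Let $M=5^{h_2}$ be the least power of 5 above $\log^{100}n$. Let $h_1=\lceil\log(10\log n)\rceil$ and $h=h_1+h_2$. Define
\[
\chi(x)=\sum_{0\le i,j\le h,\ i+j\ge1}24^{i+j}\sum_yP^i(x,y)P^j(x,y).
\]
Under the stationary distribution $\mu$, the inner sum has mean $\sum_y\mu(y)P^{i+j}(y,y)\le\beta^{i+j}+\tau$. So $\chi$ has mean at most $\gamma/10$. Delete the clusters with $\chi>\gamma$, and then repeatedly delete those left with less than a quarter of their degree. This removes at most $(\frac1{10}+\frac14)\sum d_x$ of the $\frac12\sum d_x$ edges. The remaining graph $A'$ is therefore nonempty. Its degrees satisfy $d'_x\ge d_x/4$, so it is $\rho_2$-dense.

Some signs cannot be recovered. Call $x\in A'$ a \emph{seed} if present flaws lying in $x$ cover at least a $\gamma/2$ fraction of its edges in $A'$. Start a set $B$ with the seeds. Repeatedly add any $x\in A'$ for which at least a $\gamma/2$ fraction of its edges in $A'$ lead to $B$ or are covered by a present flaw not lying in $x$.

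\begin{lemma}\label{l:trees}
In case (b), one can compute signs $\hat t_x$ in polynomial time such that, with probability at least $0.9$, they equal $t_x$ on all of $A'\setminus B$, up to a common sign.
\end{lemma}

We first set up estimates along paths. For $x\in A'$, let $o_x$ be the end in $x$ of a uniformly random edge of $A'$ at $x$. For other clusters choose $o_x\in x$ arbitrarily. Normalize $\sigma^i(o_x)=1$ and put $s_x=Y(o_x)$. Then $s_x=t_x$ unless $o_x$ is covered.

Let $\omega$ be a simple path in $A$ from $x$ to $y$, and call its edges and clusters its \emph{sites}. The quantity $s_xs_y\prod_{e\in\omega}\widetilde X^i_e$ is a product of independent signs, one for each site. An edge contributes its noise. A cluster contributes $\sigma^i_u\sigma^i_vY_uY_v$, where the path enters at $u$ and leaves at $v$, starting from $o_x$ and ending at $o_y$. Each sign has mean $1-O(\eps)$.

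Let $Z^i(\omega)$ be $\prod_{e\in\omega}\widetilde X^i_e$ divided by the product of these means, and let $\bar Z^i(\omega)=s_xs_yZ^i(\omega)$. The expectation of a product of such variables $\bar Z^i$ factors over the sites. A site used once contributes 1, and a site used $k>1$ times contributes at most $e^{O(\eps k)}$ in absolute value.

The means do not depend on $Y$. We estimate them to within $M^{-2}$, with probability $1-o(1)$, by simulating noise on each cluster and transferring the optimum from the noiseless instance. Given these estimates, using them multiplies each path product below by a deterministic factor $1\pm1/M$. This affects none of the bounds, so we suppress it.

\begin{lemma}\label{l:far}
Let $f$ and $f'$ be vectors on $A$, independent of copies 1 and 2. Suppose each is supported on $M$ clusters, with entries of magnitude at most $M^{-1+O(\eps)}$. In polynomial time one can compute $\Theta(f,f')$ such that $|\Theta-\langle f,s\rangle\langle f',s\rangle|<1/4$ with probability at least $1-n^{-10}$.
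\end{lemma}

\begin{proof}
Use the lazy walk $\bar P=(I+P)/2$, in \emph{blocks} of $k_0=\lceil2\log M\rceil$ steps. By (b), all entries of $\bar P^{k_0}$ are at most $1/M$, and hence so are those of all higher powers. For $i=1,2$, let $T_i(x,y)$ be the sum, over the blocks from $x$ to $y$, of the probability of the block times $Z^i$ of its loop erasure. There are $n^{1+o(1)}$ blocks to enumerate. With $k=\lceil\log^3n\rceil$, define
\[
\Theta=\sum_{x,y}f(x)\,(T_1T_2)^{3k}(x,y)\,f'(y)/\mu(y).
\]
By the spectral gap, after $2k$ or more blocks the walk is at $y$ with probability $(1\pm1/M)\mu(y)$.

Choose $x$ and $y$ uniformly from the two supports, and let $\omega$ be a walk of $6k$ blocks from $x$, conditioned to end at $y$. Then $\Theta=\E_\omega[\alpha(\omega)\bar Z(\omega)]$, where $\bar Z(\omega)$ is the product of the variables $\bar Z^1,\bar Z^2,\bar Z^1,\dots$ of its blocks. Here $|\alpha|\le M^{O(\eps)}$ and $\E_\omega\alpha=\langle f,s\rangle\langle f',s\rangle+o(1)$.

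We bound the $r$th moment of $\Theta-\E_\omega\alpha$, for $r=2\lceil\log n\rceil$, using $r$ independent walks. Divide each walk into thirds. Any two of its thirds have density at most 2 with respect to unconditioned walks: one from $x$, or one from $y$, or one from each. Form six \emph{families} of blocks by choosing two of the thirds and a parity, and taking those blocks from all $r$ walks.

Fix an order of the walks. List each family in that order, and within a walk in the time order of the unconditioned walks. A block is a \emph{repeat} if it visits a cluster visited by an earlier block of the family. Under the unconditioned law, given the earlier blocks, each position of the next block equals a given cluster with probability at most $D/M$. This is because either $k_0$ steps have passed since the last listed block, or the walk started from a uniform distribution on $M$ clusters. So a family has $j$ or more repeats with probability at most
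\[
2^r\big((6kr)^2(k_0+1)^2D/M\big)^j\le2^rM^{-j/2}.
\]
Let $R$ be the total number of repeats in the six families, maximized over the orders. Then $\Pr[R=j]\le6\,r!\,2^rM^{-j/12}$.

Now fix the walks and average $\prod_{i\le r}(\bar Z(\omega_i)-1)$ over the noise. Any two blocks that use the same copy lie in a common family. Within a family, all but the first block to use a site are repeats. So shared sites are used at most $2(2k_0+1)R$ times in all, and the average has magnitude at most $2^rM^{O(\eps)R}$.

The average is zero unless every walk has a block that meets another block of the same parity. In that case $R\ge r/2$, as we see by listing the walks along a spanning forest of their intersections. Since $r!\,4^r\le M^{j/40}$ for $j\ge r/2$, the moment is at most
\[
M^{O(\eps)r}\sum_{j\ge r/2}6\,r!\,4^rM^{O(\eps)j-j/12}\le M^{-r/50}.
\]
Markov's inequality completes the proof.
\end{proof}

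\begin{proof}[Proof of Lemma~\ref{l:trees}]
From $x\in A'$ grow a random tree of depth $h$. Each node has six children, reached along independent uniformly random edges of $A'$. Call a node \emph{clean} if no two distinct nodes with it as their lowest common ancestor occupy the same cluster. The transition probabilities of $A'$ are at most $4P$. So a node at $y$ fails to be clean with probability at most $\chi(y)\le\gamma$.

Call a node \emph{usable} if it is a leaf, or if it is clean and has at least five usable children. Since $\gamma+15(2\gamma)^2\le2\gamma$, induction shows that the root is usable with probability at least $1-2\gamma$. If it is, keep five usable children of each kept node. The nodes of the resulting 5-ary tree occupy distinct clusters.

For a kept node $y$ at depth $h_1$, define a vector $f_y$ on the $M$ leaves below it. Its entry at a leaf is $Z^3(\omega)/M$, where $\omega$ is the tree path from $y$ to that leaf. Then $s_y\langle f_y,s\rangle$ has mean 1. Two random such paths share exactly $j$ edges with probability at most $5^{-j}$, so the variance is at most
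\[
\sum_{j\ge0}5^{-j}\big(e^{O(\eps)(j+1)}-1\big)=O(\eps).
\]
Fix one such vector $f_{y_0}$ as a common reference. With probability $1-O(\eps)$ it satisfies $s_{y_0}\langle f_{y_0},s\rangle\ge1/2$.

Give each kept node $y$ at depth $h_1$ the sign of $\Theta(f_y,f_{y_0})$. Give each higher node the majority, over its five children, of the child's value times $\widetilde X^0$ on the connecting edge. Let $\hat t_x$ be the majority of the root values of $\lceil10\log n\rceil$ independent trees grown from $x$, where unusable trees vote arbitrarily. With probability $1-o(1)$, all uses of Lemma~\ref{l:far} succeed.

Condition on the noise of copy 0. A node at depth $h_1$ is \emph{sound} if it is outside $B$. A higher node is sound if it is outside $B$ and at most one of its six children is unsound or is reached by a covered edge. From a cluster outside $B$, a random edge is covered or leads to $B$ with probability less than $\gamma$. Since $15(2\gamma)^2\le\gamma$, a root outside $B$ is sound with probability at least $1-\gamma$. So with probability $1-o(1)$, for every $x\notin B$ most trees have a root that is both usable and sound.

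Fix such a tree. Say that a sound kept node $y$ at depth $h_1$ \emph{fails} if $o_y$ is covered or $s_y\langle f_y,s\rangle<1/2$. This has probability at most $\gamma+O(\eps)\le1/12$. The failures are independent, because the subtrees occupy disjoint sets of clusters. For each higher sound kept node, fix four sound kept children reached by uncovered edges, and say that the node fails if two of them do.

Failure probabilities obey the recursion $u\mapsto6u^2$, so the root fails with probability at most $2^{-2^{h_1}}\le n^{-10}$. On the events above, every sound kept node $y$ that does not fail has the value $s_{y_0}t_y$. A union bound over the trees completes the proof.
\end{proof}

\subsection{From Signs to the Optimum}\label{s:witness}

We intend to merge $A$ in case (a) and $A'$ in case (b). Let $\Gamma$ consist of the merged clusters, with the observations $X^0$, and a new root. In case (b), join the root to a fixed vertex $v_x$ of each cluster by an edge with observation $\hat t_x\sigma^0(v_x)$. In case (a), do this for the hubs, with the signs from Lemma~\ref{l:hubs}, and attach each other cluster to a hub by one of its edges in $A$. All these edges are bridges, so we know the optimum of $\Gamma$. The graph $\Gamma$ is $\Omega(1)$-robust.

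We will transfer this optimum, with $L=\ell$, to each new cluster with the observations $X$. In case (b) the root edges of $B$ may be bad, and they are far from independent, since a flaw of size $j$ can cover about $j^2$ edges. The next lemma shows that if a few flaws can spoil many clusters, then there is a small merge to make instead.

\begin{lemma}\label{l:witness}
In case (b), one can in polynomial time either find a small merge that lowers $\Psi$ by $1/2$, or certify that with probability $1-o(1)$ every test set contains the root edges of fewer than $\ell/20$ clusters of $B$.
\end{lemma}

\begin{proof}
Let $g_x=\lceil8\pi(|\delta(x)|)/\gamma\rceil$, so that $g_x\le d'_x$ and $g_x\le33\ell/\gamma$. Divide the edges of $A'$ at $x$ into \emph{bundles} of between $g_x$ and $2g_x$ edges. There are at most $|\delta(x)|\le C^{g_x}$ bundles.

We first claim that $x$ is a seed with probability at most $\eps^{cg_x}$. If $|\delta(x)|\le\eta^{-2}$, this follows from~\eqref{e:flaws}. Otherwise, give weight $\eta/(4\sqrt{|\delta(x)|})$ to each edge of $A'$ at $x$. A flaw of size $j$ in $x$ covers at most $\min\{(4j/\eta)^2,|\delta(x)|\}$ edges, and hence weight at most $j$. The total weight is $\Omega(g_x)$, so the claim follows from Lemma~\ref{l:conc}.

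A \emph{witness} consists of
\begin{itemize}
\item a set of clusters of $A'$, some of which are marked;
\item a set of disjoint flaws of size at most $\ell$, none lying in a marked cluster;
\item for each of its unmarked clusters $x$, a set $I_x$ of at least $\gamma g_x/2$ edges from one bundle of $x$. Each of these must lead to a cluster of the witness, or be covered by a flaw of the witness not lying in $x$.
\end{itemize}
Its \emph{size} is $\sum g_x+\sum|\phi|$. Its \emph{weight} is the same sum without the unmarked clusters. It \emph{occurs} if its marked clusters are seeds and its flaws are present. By independence across clusters, a witness of weight $w$ occurs with probability at most $\eps^{cw}$.

A witness is \emph{anchored} in an edge set $J$ if all its clusters and flaws can be reached from $J$ by steps of two kinds: from an edge to a cluster of the witness at its end or a flaw of the witness that covers it, and from a cluster $x$ to an edge of $I_x$. Exploring in this way and using~\eqref{e:flaws}, we can list the witnesses of size $k$ anchored in $J$. There are at most $C^{|J|+k}$ of them.

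Let $J$ range over all bundles and over one further set for each test set. The latter contains one edge of $A'$ at each cluster whose root edge is in the test set. Call a witness \emph{relevant} if it is anchored in such a $J$ and has size between $\ell/20$ and $40\ell/\gamma$. There are $m^{O(1)}$ relevant witnesses, and we list them.

Suppose that one has size $k$ and weight $w<\gamma k/50$. Merge the union of its clusters and the light sides of its bonds. This is a small merge. The sets $I_x$ contain at least $\gamma(k-w)/4$ distinct edges, and each of these either is a flaw of the witness or becomes internal. Removing a whole cluster raises $\Psi$ by $\pi(|\delta(x)|)\le\gamma g_x/8$. A bond of size $j$ adds at most $j$ edges between parts. By subadditivity, it lowers the value of $\pi$ for the rest of its cluster by at most $4j$. So $\Psi$ drops by at least
\[
\gamma(k-w)/4-\gamma k/8-5w\ge1/2.
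\]

Otherwise every relevant witness has weight $\Omega(\ell)$, so with probability $1-o(1)$ none occurs. Assume this. We build an occurring witness $\mathcal W_x$ for each $x\in B$, in order of entry. For a seed, it is $x$ alone, marked. For any other $x$, choose a bundle in which at least a $\gamma/2$ fraction of the edges counted toward its entry, and let $I_x$ be those edges. For each of them take $\mathcal W_y$ if it leads to an earlier $y\in B$, and otherwise take the flaw that covers it. That flaw does not lie in a seed, because seeds enter first. Let $\mathcal W_x$ be $x$ together with the union of these pieces.

We claim that this union has size below $\ell/20$. By induction, each piece has size at most $34\ell/\gamma$. If the claim failed, then adding the pieces one at a time would produce an occurring relevant witness, anchored in the bundle. The same argument applies to the union of the $\mathcal W_x$ over the clusters of $B$ whose root edges lie in a given test set. So there are fewer than $\ell/20$ such clusters.
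\end{proof}

The estimates so far succeed only with constant probability, and we have just one observation $X$. The last ingredient shows that regenerating the copies from the same $X$ is enough. It is a form of reverse hypercontractivity~\cite{MOS}, proved in Appendix~\ref{a:reverse}.

\begin{lemma}\label{l:reverse}
Let $(\xi_e,\xi'_e)$ be i.i.d.\ pairs from a product of two finite sets, in which every point has probability at least $\alpha>0$. Then for all sets $\mathcal B$ and $\mathcal A$,
\[
\Pr[\xi\in\mathcal B,\ \xi'\in\mathcal A]\ge\big(\Pr[\xi\in\mathcal B]\Pr[\xi'\in\mathcal A]\big)^{4/\alpha}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Consider an iteration that does not make a small merge. A \emph{trial} generates the four copies, transfers the optimum of each cluster from $X$ to each copy, estimates the signs, and transfers the optimum of $\Gamma$ to each new cluster. We run many trials and keep the cheapest labeling of each new cluster.

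Suppose first that the transfers to the copies are exact. Call a trial \emph{good} if the conclusion of Lemma~\ref{l:hubs} or~\ref{l:trees} holds, no present flaw has size above $\ell$, and every test set has fewer than $\ell/20$ edges of each of these kinds:
\begin{enumerate}
\item edges that are bad in copy 0;
\item root edges with $v_x$ covered;
\item in case (b), root edges with $x\in B$.
\end{enumerate}
Within each of the first two kinds, edges appear independently with probability $O(\eps)$. Lemma~\ref{l:witness} handles the third. So a trial is good with probability at least $1/2$, and this event depends only on the noise $\xi'$ of the copies and on the trial's later coin flips.

With probability at least $1-m^{-8}$, the noise $\xi$ of $X$ puts fewer than $\ell/20$ bad edges in every test set and makes the optimal walls of the new clusters $\ell$-tame. In that case Lemma~\ref{l:transfer} shows that a good trial returns all the new optima.

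By~\eqref{e:copies}, Lemma~\ref{l:reverse} applies with a constant $\alpha=\alpha(p_1)$. Let $\mathcal A$ be the set of $\xi'$ given which the trial is good with probability at least $1/4$. Then $\Pr[\mathcal A]\ge1/4$. Let $b=44/\alpha$, and let $\mathcal B$ be the set of $\xi$ with $\Pr[\mathcal A\mid\xi]<m^{-b}$. The lemma gives $m^{-b}\ge(\Pr[\mathcal B]/4)^{4/\alpha}$, so $\Pr[\mathcal B]\le m^{-10}$. For $\xi\notin\mathcal B$, one of $m^{b+1}$ trials is good, except with probability $e^{-m/4}$.

We run the transfers from $X$ to the copies with $L=(b+2)\ell$. By~\eqref{e:transfer}, they are then exact in all trials with probability at least $1-m^{-8}$. Each iteration thus takes polynomial time and fails with probability $O(m^{-8})$, and there are at most $2m$ iterations.

Finally, if $p<p_0$, add independent noise to reach $p_0$ and run the algorithm. Then transfer the optimum of $G$ back to the original observations.
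\end{proof}

\subsection{Upper and Lower Bounds on the Error}

Let $\lambda_{uv}$ be the size of a minimum cut between $u$ and $v$. Summing over ordered pairs, define
\[
\Phi(p)=\frac1N\sum_{u\ne v}p^{\lceil\lambda_{uv}/2\rceil}.
\]

\begin{theorem}\label{t:error}
Let $G$ be $a$-robust and $p\le p_0$. The algorithm errs on $Y_uY_v$ with probability at most $(Cp)^{\lceil\lambda_{uv}/2\rceil}+m^{-3}$, and its expected Hamming error is at most $\Phi(Cp)+Nm^{-3}$. For uniformly random $Y$, every estimator errs on $Y_uY_v$ with probability at least $\frac12p^{\lceil\lambda_{uv}/2\rceil}$ and has expected Hamming error at least $\Phi(p)/4$.
\end{theorem}

\begin{proof}
If the optimum errs on $Y_uY_v$, then a bad bond separates $u$ from $v$. By~\eqref{e:peierls}, this has probability at most $\sum_K2^{|K|}p^{\lceil|K|/2\rceil}\le(4p/z^2)^{\lceil\lambda_{uv}/2\rceil}$.

For the lower bound, reveal $Y$ up to a flip of one side of a minimum cut between $u$ and $v$. The best estimator then takes a majority vote over that cut. It errs with probability at least $1/2$ when at least half of the cut is bad.

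A labeling with Hamming error $H\le N/2$ errs on $2H(N-H)$ ordered pairs. This lies between $HN$ and $2HN$, which gives the remaining claims.
\end{proof}

On a large grid $\Phi(p)=\Theta(p^2N)$, which is the rate found in~\cite{GRSY}.

\section{Extensions}

\subsection{Robustness Is Necessary}

\begin{theorem}
For a family of connected graphs, the following are equivalent.
\begin{enumerate}
\item There are $p,\theta\in(0,1/2)$ such that, in every graph and for every vertex $u$, some estimator guesses $Y_uY_v$ at noise $p$ with probability at least $\frac12+\theta$, for uniformly random $Y$ and $v$.
\item All graphs in the family are $a$-robust, for some $a>0$.
\item For all small $p$, a polynomial-time algorithm returns a labeling that errs on each $Y_uY_v$ with probability $O(p)+m^{-3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:error} shows that (2) implies (3), and (3) clearly implies (1). Assume (1). The noise can be generated by deleting each edge with probability $2p$ and giving the deleted edges random signs. If $u$ and $v$ are then disconnected, $Y_uY_v$ is independent of the observations. So with $a=\min\{2p,2\theta,1/2\}$, every vertex is connected to a random vertex with probability at least $a$ when edges are deleted with probability $a$. Lemma~\ref{l:pack} with $t=k=1$ gives (2).
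\end{proof}

\subsection{Examples and Node Observations}

By Lemma~\ref{l:iso}, Theorem~\ref{t:main} covers every graph in which each cut of size $j$ has a side with $j^{O(1)}$ vertices, up to a constant factor. This is the weak expansion condition of~\cite{GRSY}, now without planarity or bounded faces. It includes all expanders and the grids of every fixed dimension $d\ge2$. Graphs with minimum cut $\Omega(\log N)$ satisfy~\eqref{e:peierls} by Karger's bound~\cite{Karger}, and are covered as well.

The model of~\cite{GRSY} also has node observations of noise $q<1/2$, which their algorithm uses to choose the global sign by a majority vote. The same step applies here. If the error up to sign is at most $N/4$, the vote is wrong with probability at most $e^{-(1-2q)^2N/8}$. By Markov's inequality, the expected distance to $Y$ itself is then at most $5\Phi(Cp)+o(1)$, provided that $1-2q\ge3\sqrt{(\ln N)/N}$.

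\subsection{When Only Most Vertices Are Recoverable}

If a few vertices are allowed to be unrecoverable, MAP inference can be the wrong goal. Join two cliques of size $n$ by $n^{1/5}$ edges and by $n^{1/2}$ disjoint paths of length $n^{1/4}$, and fix $0<p<1/2$. Each clique can be recovered up to sign, and a vote over the direct edges aligns the two. So error $o(N)$ is achievable.

With high probability the MAP labeling also recovers each clique. But it gives every path one vote, and each such vote has bias only $(1-2p)^{n^{1/4}}$. The sum of these votes fluctuates on the scale $n^{1/4}$, which overwhelms the direct edges. So the MAP labeling has error $\Omega(N)$ with probability $1/2-o(1)$.

\section{Discussion}

At small constant noise, the worst-case hardness of MAP inference disappears on every graph where each label can be recovered. The bound on the number of small cuts, which Globerson et al.\ used to prove accuracy, turns out to be enough for efficiency too.

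The result has three limitations. The noise level $p_0$ is tiny and the exponent of the running time is huge, and we do not know whether efficient recovery is possible up to the exact statistical threshold of every graph. The averages over paths need independent noise of known rate, so the semi-random model of~\cite{GRSY} is not covered. Finally, efficient recovery remains open for general graphs on which only most vertices are recoverable. The last example shows that this will require something closer to marginal inference.

\appendix

\section{Counting Bonds}\label{a:count}

The following argument is from~\cite{EST}.

\begin{lemma}\label{l:pack}
Delete each edge of a connected graph independently with probability $a\le1/2$. Let $T$ be a set of at most $t$ vertices, possibly random but independent of the deletions. If every vertex is connected to $T$ with probability at least $a$, then any $k+1$ given vertices lie in one component with probability at least $(a/4)^{2t/a+k}$.
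\end{lemma}

\begin{proof}
Let $u_1$ be one of the given vertices. While some vertex is connected to $\{u_1,\dots,u_i\}$ with probability below $a/2$, let $u_{i+1}$ be such a vertex adjacent to one whose probability is at least $a/2$. By Harris's inequality, the probability for $u_{i+1}$ is at least $a/4$.

Each $u_i$ is connected to $T$ but to no earlier $u_j$ with probability at least $a/2$. At most $t$ of these events hold at once, so the sequence has length at most $2t/a$. When it stops, every vertex is connected to it with probability at least $a/2$. Harris's inequality now gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
Let $K$ be a bond that separates $u$ from $v$. Within either side, every vertex is connected to the endpoints of $K$ with probability at least $a$. Apply Lemma~\ref{l:pack} to both sides, and set $z=a(a/4)^{4/a+2}$. With probability at least $z^{|K|}$, all of $K$ is deleted and its endpoints are connected to $u$ and $v$ on their respective sides. Then $K$ is exactly the set of edges between the components of $u$ and $v$. These events are disjoint for distinct $K$, which proves~\eqref{e:peierls}. Repeated sampling lists the small bonds. The converse is a union bound.
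\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:iso}]
Constants here depend on $\kappa$. It suffices to show that at most $C^k$ bonds of size $k$ separate $u$ from $v$. Fix one such bond $K$.

In each round, let every node pick a random incident edge, and contract all picked edges. Stop after the first round $i$ with $2^i>\kappa\ell^\kappa$. After $i$ rounds, if at least two nodes remain, each contains at least $2^i$ vertices. So before the process stops, each has degree at least $(2^i/\kappa)^{1/\kappa}$.

Suppose that no edge of $K$ has been contracted and neither side is yet a single node. A node of degree $d$ then has $k'<d$ edges in $K$, and avoids them with probability $1-k'/d\ge(2d)^{-2k'/d}$. The numbers $k'$ sum to $2k$, and the lower bound on $d$ grows geometrically. So with probability at least $C^{-k}$, the bond $K$ survives until one side is a single node or the process stops.

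In the first case, $K$ is the boundary of the node containing $u$ or $v$ in one of the first $O(k)$ rounds. In the second, the contracted graph has minimum cut above $\ell$, and so has at most $(2m)^{\lceil2k/\ell\rceil}\le2^{3k}$ cuts of size $k$. Here we use Karger's bound~\cite{Karger}: for half-integer $\alpha$, a graph on $N$ vertices has at most $N^{2\alpha}$ cuts of size at most $\alpha$ times the minimum. Thus the process yields a list of at most $C^k$ cuts that contains each $K$ with probability at least $C^{-k}$, which bounds the number of bonds.
\end{proof}

\section{Reverse Hypercontractivity}\label{a:reverse}

\begin{proof}[Proof of Lemma~\ref{l:reverse}]
We use the standard entropy argument. Let $P$ be the law of one pair, with marginals $\mu$ and $\nu$. Any laws $\mu'$ and $\nu'$ have a coupling $P'$ with $\|P'-P\|_1\le\|\mu'-\mu\|_1+\|\nu'-\nu\|_1$. Bounding relative entropy by the $\chi^2$ divergence and applying Pinsker's inequality,
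\[
\mathrm{KL}(P'\|P)\le\|P'-P\|_1^2/\alpha\le(4/\alpha)\big(\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\big).
\]
Couple the law of $\xi$ given $\mathcal B$ with the law of $\xi'$ given $\mathcal A$ in this way, one coordinate at a time. By the chain rule, the result has relative entropy at most $-(4/\alpha)\ln(\Pr[\mathcal B]\Pr[\mathcal A])$ with respect to the product law. It is supported on $\mathcal B\times\mathcal A$, so this relative entropy is at least $-\ln\Pr[\mathcal B\times\mathcal A]$.
\end{proof}

\end{document}
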